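\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\crk}{cr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newcommand{\opt}{\mathrm{opt}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Pseudo-Boolean Polynomials with Small Linearizations\\ Depend on Few Linear Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We ask how many auxiliary variables are needed to linearize a polynomial $f : \{0,1\}^n \to \Z$ when the number of constraints is limited as well.
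  For every fixed degree we answer this up to a polynomial, in terms of a rank parameter of the coefficients.
  If $f$ has a formulation with $m$ inequalities and $k$ auxiliary variables (binary, integer or continuous), then $f$ is a polynomial in few linear forms.
  Here, few means polynomial in $k$, $\log m$, $\log n$ and the bit length of the coefficients.
  Conversely, these forms can be found in polynomial time, and they yield a binary linearization with few variables and few constraints.
  As an application we show that the objective of the low auto-correlation binary sequences problem has logarithmic linearization complexity, but needs polynomially many auxiliary variables in every formulation of subexponential size.
\end{abstract}

\section{Introduction}
\label{sec_intro}

Our objects of study are integer-valued \emph{pseudo-Boolean functions} $f : \{0,1\}^n \to \Z$, which we identify with their multilinear polynomials $f(x) = \sum_{S \subseteq [n]} c_S \prod_{u \in S} x_u$.
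Before such a function can be passed to an integer programming solver, it has to be expressed linearly with the help of auxiliary variables.
Walter~\cite{Walter} asked how few of them suffice.
He calls a representation of $f$ as an affine function of $x$ and of $k$ Boolean functions $g_1(x),\dotsc,g_k(x)$ a \emph{binary linearization}, and the least possible $k$ the \emph{linearization complexity}.

Write $\|f\|_1 \coloneqq \sum_S |c_S|$ and $L \coloneqq L(f) \coloneqq \lceil \log_2 (n + \|f\|_1) \rceil + 2$.
If all Boolean functions are admitted, then $L$ of them always suffice, namely the binary digits of $f(x) + \|f\|_1$.
However, the generic way of tying an auxiliary variable to $x$ takes $2^n$ inequalities~\cite{Walter}.
What matters for integer programming is which polynomials can be linearized with few variables \emph{and} a manageable number of constraints.
We answer this question for every fixed degree.

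A \emph{formulation} of $f$ consists of $k$ auxiliary variables $y$, each declared integer or continuous, a system of $m \geq 1$ linear inequalities in $(x,y)$ with arbitrary real coefficients, and an affine function $\varphi$.
We require that every $x \in \{0,1\}^n$ extends to a solution $(x,y)$, and that all such solutions satisfy $\varphi(x,y) = f(x)$.
In a \emph{weak formulation} we only require that $f(x)$ is the minimum of $\varphi(x,y)$ over these solutions, which is enough if $f$ is to be minimized.

For $I \subseteq [n]$ let $M_I(f)$ be the matrix with rows $u \in I$, columns $S \subseteq [n] \setminus I$ and entries $c_{S \cup \{u\}}$.
The \emph{cut rank} of $f$ is
\[
  \crk(f) \coloneqq \max_{I \subseteq [n]} \rank M_I(f).
\]
For quadratic $f$ this is, up to an additive $1$, the largest rank of an off-diagonal block of the coefficient matrix.

\begin{theorem}
  \label{thm_main}
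  For every $d$ there is a constant $\gamma$ such that the following holds for all $f : \{0,1\}^n \to \Z$ of degree at most $d$.
  \begin{enumerate}[label=(\roman*)]
  \item
    Every formulation of $f$ with $k$ auxiliary variables and $m$ inequalities satisfies
    $\crk(f) \leq (k + \log_2 m + L)^\gamma$.
    For $d = 2$ this also holds for weak formulations.
  \item
    A binary linearization of $f$, together with a formulation for it that has at most $(\crk(f) + L)^\gamma$ auxiliary variables and inequalities, can be computed in polynomial time.
  \end{enumerate}
\end{theorem}

The construction behind (ii) writes $f$ as a polynomial in few linear forms, expands these in binary and multiplies the digits.
By (i), no modeling technique beats this by more than a polynomial.
This includes unbounded integer variables, huge coefficients, and a number of constraints that is exponential in $k$.
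In particular, formulations can be compressed without even knowing them.

\begin{corollary}
  For fixed $d$ there is a polynomial-time algorithm that computes, for given $f$ of degree at most $d$, a formulation with binary auxiliary variables and the following guarantee.
  If $f$ has any formulation with $k$ auxiliary variables and $m$ inequalities, then the computed one has $(k + \log_2 m + L)^{O(1)}$ auxiliary variables and inequalities.
\end{corollary}

Upper bounds go back to Fortet~\cite{Fortet}, who uses one variable per monomial, and to Glover~\cite{Glover}, who uses $n$ continuous variables for quadratic functions.
The lower bounds for generic functions in~\cite{Walter}, and for quadratizations in~\cite{ABCG}, count dimensions and do not apply to a given polynomial with small coefficients.

Formulations \emph{without} auxiliary variables were studied by Jeroslow~\cite{Jeroslow} and by Kaibel and Weltge~\cite{KW}, who proved exponential lower bounds.
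A single integer variable can destroy such a bound, as it does for parity.
Lower bounds on the total number of integer variables are known from~\cite{HWZ,CWZ}.
They do not apply here, since $x$ is binary for free and Fortet's formulation needs no further integer variables.
Enumerating the values of binary auxiliary variables leads to unions of polyhedra, that is, to the OR-AND-threshold circuits that appear in~\cite{HP}.
Like the top-down method of H{\aa}stad, Jukna and Pudl\'ak~\cite{HJP}, our proof examines one large member of such a union.
We are not aware of an earlier characterization of the kind given in Theorem~\ref{thm_main}, even for $d=2$.

\paragraph{Example.}
Consider $f_1 = \sum_{i=1}^n x_i x'_i$ and $f_2 = (\sum_{i=1}^n x_i)(\sum_{i=1}^n x'_i)$.
Both have linearization complexity $O(\log n)$.
Although $f_2$ has $n^2$ monomials, its cut rank is at most $2$, and binary expansion of the two factors gives a formulation with $O(\log^2 n)$ auxiliary variables and inequalities.
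The function $f_1$ has only $n$ monomials, but $\crk(f_1) \geq n$.
Hence all its formulations satisfy $k + \log m \geq n^{\Omega(1)}$.

\paragraph{Outline.}
Section~\ref{sec_basic} contains the upper bound and shows how to trade auxiliary variables for a union of polyhedra.
Section~\ref{sec_faces} provides our main tool, a theorem on integer programs with very many optimal solutions.
In Section~\ref{sec_lower} we deduce the lower bound.
We apply it to the low auto-correlation problem in Section~\ref{sec_labs} and list open problems in Section~\ref{sec_open}.

\section{Basic results}
\label{sec_basic}

\paragraph{Polynomials of low cut rank.}
Here and in Section~\ref{sec_lower}, implicit constants may depend on $d$.

\begin{proposition}
  \label{thm_forms}
  Let $f$ have degree at most $d$ and let $\rho \coloneqq \max\{1,\crk(f)\}$.
  In polynomial time one can compute $t = O(\rho^{d-1})$ linear forms $\ell_1,\dotsc,\ell_t$ with integer coefficients of $O(\rho L)$ bits, and a polynomial $G$ of degree at most $d$, such that $f(x) = G(\ell_1(x),\dotsc,\ell_t(x))$ on $\{0,1\}^n$.
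\end{proposition}

\begin{proof}
  For $W \subseteq [n]$ and distinct $u_1,\dotsc,u_j \notin W$ write $C_W(u_1,\dotsc,u_j) \coloneqq c_{W \cup \{u_1,\dotsc,u_j\}}$.
  We show by induction on $j \leq d$ that, on such tuples, $C_W$ is a rational combination of $O(\rho^{j-1})$ products $a_1(u_1) \cdots a_j(u_j)$, where the $a_l$ are integer vectors with entries of $O(\rho L)$ bits.
  This is clear for $j = 1$.

  For $j \geq 2$ choose indices $i_1,\dotsc,i_r$ and $(j-1)$-sets $S_1,\dotsc,S_r$ outside $W$ such that no $i_a$ lies in any $S_b$ and the matrix $(c_{W \cup S_b \cup \{i_a\}})_{a,b}$ is nonsingular.
  We do so greedily, until no further pair $(i,S)$ can be added.
  Then $r \leq \rho$, and the set $D$ of all indices involved has $|D| \leq j\rho$.
  If $u_1,\dotsc,u_j \notin D$, then adding the pair $(u_1,\{u_2,\dotsc,u_j\})$ gives a singular matrix.
  Hence
  \[
    C_W(u_1,\dotsc,u_j) = \sum_{a=1}^r \alpha_a(u_1) \, C_{W \cup \{i_a\}}(u_2,\dotsc,u_j),
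  \]
  where by Cramer's rule the $\alpha_a(u_1)$ are integers of $O(\rho L)$ bits divided by a common denominator.
  The remaining tuples fall into at most $j|D|$ groups, according to the first position $l$ with $u_l \in D$ and the value $w = u_l$.
  On such a group, $C_W$ equals $C_{W \cup \{w\}}$ evaluated at the other positions.
  The indicator functions of all these cases are products of $0/1$-vectors, so the claim follows by induction.

  The degree-$j$ part of $f$ is $\frac{1}{j!} \sum C_\varnothing(u_1,\dotsc,u_j) x_{u_1} \cdots x_{u_j}$, summed over tuples of distinct indices.
  By inclusion-exclusion over coinciding indices and by $x_u^2 = x_u$, the contribution of one product $a_1 \cdots a_j$ is a polynomial of degree at most $j$ in the linear forms $\sum_u x_u \prod_{l \in J} a_l(u)$, where $\varnothing \neq J \subseteq [j]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}(ii)]
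  Introduce binary variables for the digits of $\ell_i(x) - \min_{x' \in \{0,1\}^n} \ell_i(x')$, tied to $x$ by one equation for each $i$.
  Then $f$ is a polynomial of degree at most $d$ in these $O(\rho^d L)$ digits.
  Replace each of its monomials by a binary variable, using Fortet's inequalities~\cite{Fortet}.
\end{proof}

\paragraph{Removing auxiliary variables.}
A \emph{$\kappa$-cell} is the set of solutions in $\{0,1\}^n$ of at most $2^\kappa$ linear inequalities.
Binary auxiliary variables can be removed by enumeration, which yields a union of cells.
For general integer variables we use a device from parametric integer programming~\cite{ES} (see also~\cite{CWZ}) and two known facts.

The first fact is the flatness theorem~\cite{KL}.
The \emph{lattice width} of a convex body $F \subseteq \R^k$ is the minimum of $w_v(F) \coloneqq \max_{y,y' \in F} v\tp(y-y')$ over $v \in \Z^k \setminus \{0\}$.
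There is $\omega_k = O(k^2)$ such that every convex body of lattice width at least $\omega_k$ contains an integer point.
The second fact is a lemma of Goemans (see~\cite{Radzik}): a sequence of positive values of one affine function on $\{0,1\}^n$, each at most half of its predecessor, has length $O(n \log (2n))$.

\begin{proposition}
  \label{thm_cells}
  Let $X$ be the set of those $x \in \{0,1\}^n$ that extend to a solution of $m$ linear inequalities with $k$ auxiliary integer or continuous variables.
  Then $X$ is a union of at most $2^\kappa$ many $\kappa$-cells, where $\kappa = (k + \log_2 (4mn))^{O(1)}$.
\end{proposition}

\begin{proof}
  Projecting out the continuous variables leaves at most $(m+1)^{k+1}$ inequalities, since the extreme rays of the projection cone have at most $k+1$ nonzero entries.
  We may thus assume that the system reads $Bx + Dy \leq b$ with $y \in \Z^k$.
  It suffices to write $X$ as a union of $(2kmn)^{O(k^2)}$ sets of the same kind with $k-1$ variables and $2k$ additional inequalities, and to iterate.

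  Add large bounds on $y$, let $m$ count these as well, and increase all right-hand sides slightly.
  This does not change $X$, and now $F(x) \coloneqq \{ y \in \R^k : Dy \leq b - Bx \}$ is a full-dimensional polytope for each $x \in X$.
  Each of its vertices is given by one of at most $m^k$ affine functions of $x$.

  Fix $x \in X$, write $F = F(x)$, and let $w_i > 0$ be the width of $F$ along the nonzero row $D_i$.
  Choose a set $I$ of $k$ rows that maximizes $|\det (D_i / w_i)_{i \in I}|$.
  By Cramer's rule, every $D_j / w_j$ is a combination of these rows with coefficients in $[-1,1]$.
  Let $\bar{w}_i$ be $w_i$ rounded up to a power of two, and let $\Gamma \coloneqq \{ y : |D_i y| \leq \bar{w}_i \text{ for } i \in I \}$.
  Pick for each row a point of $F$ that minimizes it, and let $g$ be their average.
  Then $g$ has slack at least $w_j/m$ in row $j$, and thus
  \[
    F - F \subseteq \Gamma \qquad \text{and} \qquad g + \tfrac{1}{2km} \Gamma \subseteq F.
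  \]
  Let $v$ attain the lattice width of $\Gamma$.
  Then $v$ is primitive, and $w_v(F)$ is at most $km$ times the lattice width of $F$.
  Each $w_i$ is the value at $x$ of one of at most $m^{2k+1}$ affine functions.
  By Goemans' lemma there are only $(2mn)^{O(k^2)}$ possibilities for $\Gamma$, and hence for $v$.

  Let $y^0$ be a vertex of $F$.
  If the lattice width of $F$ exceeds $\omega_k$, shrink $F$ towards $y^0$ until it equals $\omega_k$.
  In either case we find an integer point $y \in F$ with $|v\tp y - v\tp y^0| \leq km\omega_k$.
  Writing $v\tp y^0 = \alpha\tp x + \beta$, we obtain
  \[
    v\tp y = \lfloor \alpha \rfloor\tp x + j \qquad \text{for an integer $j$ with } |j - \beta| \leq n + km\omega_k.
  \]
  Hence $X$ is the union of the $(2kmn)^{O(k^2)}$ sets obtained by adding one such equation to the system.
  Since $v$ is primitive, the equation eliminates one variable after a unimodular transformation of $y$.
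\end{proof}

\section{Integer Programs with Many Optimal Solutions}
\label{sec_faces}

The next theorem says that a fixed constraint matrix admits only few objectives with very many optimal solutions, even if the right-hand side may be chosen freely.

\begin{theorem}
  \label{thm_faces}
  Let $n$ be sufficiently large, let $1 \leq \kappa \leq n^{1/150}$, and let $B \in \R^{m \times n}$ with $m \leq 2^\kappa$.
  There are at most $2^{n/4}$ linear subspaces of $\R^n$, each of dimension at most $n/4$, with the following property.
  If $b \in \R^m$ and $\sigma \in \Z^n$ with $\|\sigma\|_\infty \leq 2^\kappa$ are such that
  \[
    \max \{ \sigma\tp x : Bx \leq b,~ x \in \{0,1\}^n \}
  \]
  has at least $2^{n-\kappa}$ optimal solutions, then $\sigma$ lies in one of these subspaces.
\end{theorem}

Fix such $b$ and $\sigma$, let $A$ be the set of optimal solutions, and let $\opt$ be their value.
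The plan is to measure the density of $A$ around a center $x$, using sparse random moves orthogonal to a subspace $V$.
As long as $\sigma \notin V$, we can shift $x$ to a point that is better than optimal while losing almost no density.
This point violates some inequality, and by symmetry so does a constant fraction of the points around it.
Adding a rounded copy of that row to $V$ therefore increases the density by a constant factor, which can happen only $O(\kappa)$ times.

We use the parameters
\[
  K \coloneqq n^{1/140}, \qquad \Delta \coloneqq \sqrt{n}/K^2, \qquad \Phi \coloneqq n/K^5, \qquad T \coloneqq \lceil 8(\kappa+1) \rceil.
\]
Note that $K/\kappa$ exceeds every power of $\log n$.
Asymptotic notation refers to $n \to \infty$ and is uniform in all other data.
The norm $\|\cdot\|$ is Euclidean, and vectors in $\R^U$ for $U \subseteq [n]$ are padded with zeros when needed.

\paragraph{Regular subspaces.}
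For a rational subspace $V \subseteq \R^U$ let $\det V \geq 1$ be the determinant of the lattice $V \cap \Z^U$, where $\det\{0\} = 1$.
Let $\widehat{V} \coloneqq V + \R \sigma|_U$, and let $\Pi$ and $\widehat{\Pi}$ be the orthogonal projections onto $V$ and $\widehat{V}$.
We call $V$ \emph{flat} if $\|v\|_\infty \leq K \|v\| / \sqrt{n}$ for all $v \in V$.
Equivalently, the projection of each standard unit vector onto $V$ has length at most $K/\sqrt{n}$.
A \emph{defect} of $V$ is a vector $w \in \Z^U \setminus V$ such that some $v \in V$ satisfies $\|v - w\| \leq \Delta$ and $\|v-w\|_\infty \leq 1/2$.
We call $V$ \emph{regular} if it is flat and has no defect.

The following lemma finds the right scale at which to round a row of $B$.

\begin{lemma}
  \label{thm_rounding}
  Let $V \subseteq \R^U$ be regular and let $a \in \R^U$.
  There are a number $\alpha > 0$, a vector $a' \in \alpha a + V$ and a set $H \subseteq U$ with $|H| \leq 16\Phi$ such that $|a'_u| \leq 1/4$ for $u \notin H$, and one of the following holds.
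  \begin{enumerate}[label=(\alph*)]
  \item
    The vector $a'$ vanishes outside $H$.
  \item
    Some $\omega \in [1/2,1]$ satisfies $\dist(\omega a' + v, \Z^U)^2 \geq \Phi/128$ for all $v \in V$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Consider the continuous function
  \[
    \phi(\alpha) \coloneqq \min_{v \in V} \sum_{u \in U} \min \{ \tfrac{1}{16}, (\alpha a_u + v_u)^2 \}
    = \min_{H \subseteq U} \Big( \tfrac{|H|}{16} + \alpha^2 \dist(a|_{U \setminus H}, V|_{U \setminus H})^2 \Big).
  \]
  If $\phi < \Phi$ everywhere, then letting $\alpha \to \infty$ yields (a).
  Otherwise, since $\phi(0) = 0$, there is $\alpha > 0$ with $\phi(\alpha) = \Phi$.
  Let $a' \in \alpha a + V$ attain the minimum and let $H \coloneqq \{ u : |a'_u| > 1/4 \}$.

  For $u \in H$ and uniformly random $\omega \in [1/2,1]$ we have $\dist(\omega a'_u, \Z) \geq 1/16$ with probability at least $1/2$.
  Indeed, this always holds if $|a'_u| \leq 15/16$.
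  Otherwise $\omega a'_u$ ranges over an interval of length $l > 15/32$, of which at most $\lceil l \rceil / 8$ is bad.
  Fix an $\omega$ that is good for at least half of $H$.

  Suppose that $v \in V$ violates (b).
  Since $\dist(\omega a', \Z^U) \leq 2\sqrt{\Phi}$, we get $\dist(v,\Z^U) \leq 3\sqrt{\Phi} \leq \Delta$.
  By regularity a nearest integer vector lies in $V$.
  After subtracting it we have $\|v\| \leq \Delta$, and hence $\|v\|_\infty \leq 1/K \leq 1/32$.
  But then
  \[
    \dist(\omega a' + v, \Z^U)^2 \geq \frac{|H|}{2 \cdot 32^2} + \omega^2 \sum_{u \notin H} (a'_u + v_u/\omega)^2 \geq \frac{\phi(\alpha)}{128},
  \]
  a contradiction.
\end{proof}

\paragraph{Growing the subspace.}
Given a pair $(U,V)$ with $V$ flat, a vector $w \in \Z^U$ and a set $H \subseteq U$, a \emph{step} does the following.
It replaces $V$ by $V + \R w$ and deletes the coordinates in $H$.
Then, while $\widehat{V}$ is not flat, it deletes a coordinate whose unit vector has a projection onto $\widehat{V}$ longer than $K/\sqrt{n}$.
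Deleting means removing from $U$ and restricting $V$ accordingly.
This loop is modeled on the outlier removal of Dunagan and Vempala~\cite{DV}.

The \emph{initial pair} arises from $([n],\{0\})$ by a step with $w = 0$ and $H = \varnothing$.
A \emph{round} for a row $a$ of $B$ starts from a pair with $V$ regular.
It applies Lemma~\ref{thm_rounding} to $a|_U$ and defines $g \in \Z^U$ by letting $g_u$ be an integer nearest to $16 n a'_u$ for $u \notin H$, and $g_u \coloneqq 0$ for $u \in H$.
It performs a step with $w = g$ and this $H$.
Then, while $V$ has a defect $w$, it performs a \emph{repair}, which is a step with this $w$ and $H = \varnothing$.
All choices follow fixed rules, and only the deletions in the loop depend on $\sigma$.
A pair is \emph{reachable} if it arises from the initial pair by at most $T$ rounds.

\begin{lemma}
  \label{thm_reachable}
  These rounds terminate.
  For every reachable pair, $V$ is regular, $\widehat{V}$ is flat, and
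  \[
    \dim \widehat{V} = O(\kappa \log n), \qquad \ln \det V = O(\kappa \log^2 n), \qquad n - |U| = o(n/\log n).
  \]
  Only $2^{o(n)}$ pairs are reachable, even if $\sigma$ is allowed to vary.
\end{lemma}

\begin{proof}
  We first consider only the first $K$ steps, so that $\dim V \leq K$.
  Define the potential $\Psi(V) \coloneqq \ln \det V - \dim V \cdot \ln (2\Delta)$.
  Nonzero integer vectors in a flat subspace $W$ have length at least $\sqrt{n}/K$.
  By Minkowski's theorem, $\det W \geq (\sqrt{n}/K^{3/2})^{\dim W}$ if $\dim W \leq K$, and so
  \begin{equation}
    \label{eq_flat}
    \Psi(W) \geq \dim W \cdot \ln 2.
  \end{equation}
  Next, let $V$ be any rational subspace, let $U' \subseteq U$, and let $W$ be the kernel of the restriction $V \to V|_{U'}$.
  The projection of $V \cap \Z^U$ onto $W^\perp$ has determinant $\det V / \det W$.
  Restriction maps it injectively into $V|_{U'} \cap \Z^{U'}$ and does not increase lengths.
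  Therefore
  \begin{equation}
    \label{eq_restrict}
    \det (V|_{U'}) \leq \det V / \det W \qquad \text{and} \qquad \Psi(V|_{U'}) \leq \Psi(V) - \Psi(W).
  \end{equation}

  Consider a step from $(U,V)$ to $(U',V')$.
  If $w|_{U'} \notin V|_{U'}$, then the kernel of the restriction of $V + \R w$ lies in $V$ and is thus flat.
  Since $\det(V + \R w) \leq \det V \cdot \dist(w,V)$, inequalities~\eqref{eq_flat} and~\eqref{eq_restrict} give $\Psi(V') \leq \Psi(V) + \ln(\dist(w,V)/(2\Delta))$.
  If $w|_{U'} \in V|_{U'}$, then $V' = V|_{U'}$, and they give $\Psi(V') \leq \Psi(V)$.
  In particular, the first step of a round raises $\Psi$ by $O(\log n)$.

  We claim that a repair lowers $\Psi$ by at least $\ln 2$.
  In the first case this follows from $\dist(w,V) \leq \Delta$.
  In the second case it follows from~\eqref{eq_flat} and~\eqref{eq_restrict}, unless the restriction $V \to V'$ is injective, which we now assume.
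  If $w|_{U'}$ is not in the image of $V \cap \Z^U$, then this image has index at least $2$ in $V' \cap \Z^{U'}$, and we are done.
  Otherwise $w|_{U'} = w'|_{U'}$ for some $w' \in V \cap \Z^U$.
  Let $v$ be as in the definition of a defect.
  From $w' \neq w$ we get $\|v - w'\|_\infty \geq 1/2$, so $\|v - w'\| \geq \sqrt{n}/(2K) \geq 2\Delta$ by flatness.
  The restriction of $v - w'$ has length at most $\Delta$.
  Hence restriction at least halves volumes in $V$, which proves the claim.

  Since $\Psi \geq 0$ throughout, there are only $O(\kappa \log n) = o(K)$ steps in total.
  This yields termination and the bounds on the dimension and the determinant.

  Deleting a coordinate whose unit vector has a projection of length $\eta < 1$ multiplies $\det \widehat{V}$ by at most $\sqrt{1-\eta^2}$.
  If $\eta = 1$, the dimension drops and the determinant does not grow.
  At the start of the loop we have $\ln \det \widehat{V} = O(\kappa \log^2 n)$, so the loop deletes $O(n \kappa \log^2 n / K^2)$ coordinates.
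  Summing over all steps and adding $16 \Phi T$ gives $o(n/\log n)$.

  Finally, a reachable pair is determined by the sequence of rows, the deleted coordinates and the steps in which they were deleted.
  This leaves at most $(m+1)^T (nK)^{o(n/\log n)} = 2^{o(n)}$ possibilities.
\end{proof}

\paragraph{Random moves.}
We will fix a base point $y \in \{0,1\}^n$ and write $s_u \coloneqq 1 - 2y_u$.
A \emph{move} on $U$ is a random vector $(s_u Z_u)_{u \in U}$, where the $Z_u$ are independent Poisson variables.
Their means are called \emph{rates}, and $X_p$ denotes the move with all rates equal to $p$.
Let
\[
  q \coloneqq K^{30}/n, \qquad \theta_1 \coloneqq K^{-28}, \qquad \theta_2 \coloneqq K^{-42}, \qquad p_j \coloneqq e^{-j(\theta_1+\theta_2)} K^{64}/n.
\]
Then $p_0/2 \leq p_j \leq p_0$ for $0 \leq j \leq T$, and $n p_0^2 = K^{-12}$.
For a reachable pair define
\[
  \psi(v) \coloneqq \sum_{u \in U} (1 - \cos 2\pi v_u) \geq 8 \dist(v,\Z^U)^2
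  \qquad \text{and} \qquad
  I_p \coloneqq \int e^{-p \psi(v)} \, dv,
\]
where integrals are taken with respect to the uniform probability measure on the torus $V / (V \cap \Z^U)$.
Part (b) of the next lemma is a local limit estimate in the style of~\cite{KLP}.

\begin{lemma}
  \label{thm_local}
  Let $(U,V)$ be reachable and let $q \leq p \leq p_0$.
  \begin{enumerate}[label=(\alph*)]
  \item
    We have $\Pr[\Pi X_p = c] \leq I_p$ for all $c$.
    Moreover, $I_p \geq e^{-K}$, and $I_p \leq I_{pe^{-\theta}} \leq e^{\theta K} I_p$ for $\theta \geq 0$.
  \item
    If $\|\Pi s\| \leq K^2$, $c \in \Pi\Z^U$ and $\|c\| \leq \sqrt{p}/K$, then $\Pr[\Pi X_p = c] \geq (1-o(1)) I_p$.
  \item
    If $Y$ is a move with rates at most $r$, where $r \geq K^4/n$, then $\|\widehat{\Pi}(Y - \E Y)\| \leq K^2 \sqrt{r}$ holds with probability at least $1 - e^{-K^2}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
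  For $c \in \Pi\Z^U$, Fourier inversion gives
  \begin{equation}
    \label{eq_fourier}
    \Pr[\Pi X_p = c] = \int e^{-p\psi(v)} \exp\Big( i p \sum_u \sin(2\pi s_u v_u) - 2\pi i \, v\tp c \Big) \, dv \leq I_p.
  \end{equation}
  With $t = \dim V$, the ball of radius $1/4$ in $V$ embeds into the torus and has measure at least $(2\sqrt{t})^{-t} / \det V = e^{-o(K)}$.
  On this ball $p \psi \leq 1$, so $I_p \geq e^{-K}$.
  Jensen's inequality yields $I_{pe^{-\theta}} \leq I_p^{\exp(-\theta)} \leq e^{\theta K} I_p$, which proves (a).

  For (b), the points with $p\psi(v) > 2K$ contribute at most $e^{-2K} = o(I_p)$ to the integrals.
  All other points have $\dist(v,\Z^U) \leq \sqrt{K/p} \leq \Delta$.
  By regularity they have a representative $v \in V$ with $\|v\| \leq \sqrt{K/p}$, and then $\|v\|_\infty \leq K^{-13}$.
  For these, the phase in~\eqref{eq_fourier} is
  \[
    O\big( p \|\Pi s\| \|v\| + p \|v\|_\infty \|v\|^2 + \|v\| \|c\| \big) = o(1).
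  \]

  For (c), let $v \in \widehat{V}$ have length $1$ and put $\tau \coloneqq K/\sqrt{r}$.
  Flatness gives $\|\tau v\|_\infty \leq 1$, so $\E \exp(\tau v\tp(Y - \E Y)) \leq \exp(r\tau^2) = e^{K^2}$.
  Thus $v\tp(Y - \E Y) > K^{3/2}\sqrt{r}$ has probability at most $\exp(K^2 - K^{5/2})$.
  Apply this to an orthonormal basis of $\widehat{V}$ and to its negative.
\end{proof}

For a reachable pair and a row $a$ of $B$, let $a'$ be as in Lemma~\ref{thm_rounding}.
Define
\[
  E_a \coloneqq \{ z \in \Z^U : \Pi z = 0,~ (a')\tp z \geq \delta \},
\]
where $\delta = 0$ in case (a) and $\delta = 1/8$ in case (b) of that lemma.

\begin{lemma}
  \label{thm_base}
  There is a base point $y$ such that $\Pr[y + X_{p_0} \in A] \geq 2^{-\kappa-1}$ for the initial pair, and such that all reachable pairs, all rows $a$ and all $p \in \{p_0,\dotsc,p_T\}$ satisfy
  \[
    \|\widehat{\Pi} s\| \leq K^2 \qquad \text{and} \qquad \big| \Pr[X_p \in E_a] - \Pr[X_p \in -E_a] \big| \leq I_p/100.
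  \]
\end{lemma}

\begin{proof}
  Choose $y$ uniformly at random.
  The reachable pairs, the sets $E_a$ and the numbers $I_p$ do not depend on $y$, and there are at most $e^{K^2}$ conditions.
  By Hoeffding's inequality, applied to an orthonormal basis of $\widehat{V}$, a condition of the first kind fails with probability $e^{-\Omega(K^3)}$.

  The difference in a condition of the second kind is an odd function of $s$, so its mean is $0$.
  The sign $s_u$ matters only if $Z_u \geq 1$.
  Writing $e_u$ for the $u$-th unit vector, we have for either sign
  \[
    \Pr[Z_u \geq 1,~ \Pi X_p = 0] \leq \E[Z_u \mathbf{1}_{\Pi X_p = 0}] = p \Pr[\Pi (X_p + s_u e_u) = 0] \leq p I_p.
  \]
  Hence flipping $s_u$ changes the difference by at most $2pI_p$.
  By the bounded differences inequality~\cite{McDiarmid}, the condition fails with probability $\exp(-\Omega(1/(np^2))) \leq e^{-\Omega(K^{12})}$.

  Given $Z \in \{0,1\}^U$, the point $y + X_{p_0}$ is uniform on the cube.
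  So the mean of $\Pr[y + X_{p_0} \in A]$ over $y$ is at least $(1 - np_0^2) 2^{-\kappa}$.
  The points $y$ that violate a condition contribute only $o(2^{-\kappa})$ to this mean.
\end{proof}

We fix this $y$.
Since $\E X_p = p s|_U$, Lemma~\ref{thm_local}(c) now implies, for $q \leq p \leq p_0$,
\begin{equation}
  \label{eq_tail}
  \Pr\big[ \|\widehat{\Pi} X_p\| > 2K^2\sqrt{p} \big] \leq e^{-K^2}.
\end{equation}

\paragraph{Moving the center.}
A \emph{center} is a point $x \in \Z^n$ with $s_u(x_u - y_u) \geq 0$ for all $u$.
If $x + X_p \in A$ has positive probability, then $x \in \{0,1\}^n$.
For a center $x$ and $c \in \Pi\Z^U$, all $z \in \Z^U$ with $x + z \in A$ and $\Pi z = c$ have the same value $\sigma\tp z$.
They therefore have the same projection $\hat{c} \coloneqq \widehat{\Pi} z$.
For $\lambda > 0$ we call $(U,V)$ \emph{$(\lambda,p)$-dense} if there are such $x$ and $c$ with
\[
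  \Pr[x + X_p \in A \mid \Pi X_p = c] \geq \lambda \qquad \text{and} \qquad \|\hat{c}\| \leq 2K^2\sqrt{p}.
\]

\begin{lemma}
  \label{thm_center}
  Let $(U,V)$ be reachable and $(\lambda,p_j)$-dense, where $\lambda \geq e^{-K}$ and $j < T$.
  If $\sigma|_U \notin V$, then there is a center $x'$ with $\sigma\tp x' > \opt$ and
  \[
    \Pr[x' + X_{p_{j+1}} \in A,~ \Pi X_{p_{j+1}} = 0] \geq (1-o(1)) \lambda I_{p_{j+1}}.
  \]
\end{lemma}

\begin{proof}
  We start with a tilting construction.
  Let $p \in [p_0/2,p_0]$, $\theta \in \{\theta_1,\theta_2\}$, and let $\xi \in \widehat{V}$ satisfy $\|\xi\| = O(\theta K^{30} \sqrt{p})$.
  By flatness, $\|\xi/p\|_\infty \leq \theta$.
  Let $Y$ be a move with rates $p(e^{s_u \xi_u/p} - e^{-\theta}) \in [0,3\theta p]$, independent of $X_{pe^{-\theta}}$.
  The sum of the two moves has rates $p e^{s_u\xi_u/p}$.
  We have $p \sum_u (e^{s_u\xi_u/p} - 1) = s\tp\xi + (1 + O(\theta)) \|\xi\|^2/(2p)$, where both $s\tp\xi$ and $\theta\|\xi\|^2/p$ are $o(1)$.
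  Hence, for all $z$,
  \begin{equation}
    \label{eq_tilt}
    \Pr[X_{pe^{-\theta}} + Y = z] = \Pr[X_p = z] \cdot \exp\Big( \frac{\xi\tp z}{p} - \frac{\|\xi\|^2}{2p} + o(1) \Big).
  \end{equation}
  Moreover, $\E Y_u = \xi_u + p(1-e^{-\theta}) s_u + O(\theta|\xi_u|)$, which gives $\|\widehat{\Pi}\E Y - \xi\| \leq K^2\sqrt{\theta p}$.
  By Lemma~\ref{thm_local}(c),
  \begin{equation}
    \label{eq_close}
    \|\widehat{\Pi} Y - \xi\| \leq 3K^2\sqrt{\theta p} \qquad \text{with probability at least } 1 - e^{-K^2}.
  \end{equation}
  From now on let $p = p_j$ and $p' = p_{j+1}$, and let $x$, $c$ and $\hat{c}$ witness the density.
  Since $\lambda I_p \geq e^{-2K}$, events of probability $e^{-\Omega(K^2)}$ are negligible.

  \emph{The probability of $c$.}
  Tilt with $\xi = c$ and $\theta = \theta_1$.
  By~\eqref{eq_close} and Lemma~\ref{thm_local}, the event $\Pi(X_{pe^{-\theta_1}} + Y) = c$ has probability at least $(1-o(1))I_p$.
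  Thus~\eqref{eq_tilt} yields
  \begin{equation}
    \label{eq_class}
    \Pr[\Pi X_p = c] \cdot e^{\|c\|^2/(2p)} \geq (1-o(1)) I_p.
  \end{equation}

  \emph{First shift.}
  Let $\nu \in \widehat{V}$ be the vector of length $1$ with $\nu \perp V$ and $\sigma\tp\nu > 0$.
  Tilt with $\xi = \hat{c} + \nu\sqrt{p}/K$ and $\theta = \theta_1$.
  For $z$ with $x + z \in A$ and $\Pi z = c$, the exponent in~\eqref{eq_tilt} is $(\|\hat{c}\|^2 - \|\xi - \hat{c}\|^2)/(2p) + o(1) \geq \|c\|^2/(2p) - o(1)$.
  By~\eqref{eq_class}, these $z$ have total tilted probability at least $(1-o(1))\lambda I_p$.
  By averaging, $Y$ has a value $z_1$ with $\|\widehat{\Pi} z_1 - \xi\| \leq 3K^{-12}\sqrt{p}$ such that $c_1 \coloneqq c - \Pi z_1$ satisfies
  \[
    \Pr[x + z_1 + X_{pe^{-\theta_1}} \in A,~ \Pi X_{pe^{-\theta_1}} = c_1] \geq (1-o(1))\lambda I_p.
  \]

  \emph{Second shift.}
  Since $\|c_1\| \leq 3K^{-12}\sqrt{p}$, we may tilt at rate $pe^{-\theta_1}$ with $\xi = c_1$ and $\theta = \theta_2$.
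  The exponent in~\eqref{eq_tilt} is at least $-o(1)$ whenever $\Pi z = c_1$.
  In the same way we obtain $z_2$ with $\|\widehat{\Pi} z_2 - c_1\| \leq 3K^{-19}\sqrt{p}$ such that, with $c_2 \coloneqq c_1 - \Pi z_2$, the set
  \[
    \mathcal{E} \coloneqq \{ z \in \Z^U : x + z_1 + z_2 + z \in A,~ \Pi z = c_2 \}
  \]
  satisfies $\Pr[X_{p'} \in \mathcal{E}] \geq (1-o(1))\lambda I_p$.

  \emph{Third shift.}
  It remains to remove $c_2$ exactly.
  Since $\|c_2\| \leq \sqrt{q}/K$, the event $\Pi X_q = c_2$ has probability at least $I_q/2$.
  Let $Y$ now be distributed as $X_q$ conditioned on this event.
  We show that adding an independent $Y$ to $X_{p'}$ hardly decreases the probability of $\mathcal{E}$.

  Write $X_{p'} = X^1 + \dots + X^l$ as a sum of $l = \lceil K^3 \rceil$ independent moves of rate $r = p'/l$.
  For $\alpha,\beta \in \Z_{\geq 0}^U$ let $(\alpha)_\beta \coloneqq \prod_u \alpha_u(\alpha_u - 1)\cdots(\alpha_u - \beta_u + 1)$, and let $\bar{Y}$ and $\bar{z}$ be the vectors of absolute values of $Y$ and $z$.
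  The density of $X^1 + Y$ with respect to $X^1$ is $h(z) = \E_Y [(\bar{z})_{\bar{Y}} \, r^{-\|Y\|_1}]$.
  A Poisson variable $Z$ of mean $r$ satisfies $\E[(Z)_a (Z)_b] = r^{a+b} \sum_i (a)_i (b)_i / (i! \, r^i)$.
  Consequently,
  \[
    \E\, h(X^1)^2 = \sum_{\beta \in \Z_{\geq 0}^U} \frac{(\E (\bar{Y})_\beta)^2}{r^{\|\beta\|_1} \prod_u \beta_u!},
    \quad \text{where} \quad
    \E (\bar{Y})_\beta = q^{\|\beta\|_1} \frac{\Pr[\Pi(X_q + (s_u\beta_u)_u) = c_2]}{\Pr[\Pi X_q = c_2]} \leq 2q^{\|\beta\|_1}.
  \]
  This gives $\E\, h(X^1)^2 \leq 1 + 4(e^{nq^2/r} - 1) = 1 + O(1/K)$, and so $\E \min\{h(X^1),1\} \geq 1 - O(K^{-1/2})$.
  By Hoeffding's inequality, $\frac{1}{l}\sum_i h(X^i) \geq 1 - K^{-1/4}$ holds with probability at least $1 - e^{-K^2}$.
  Hence
  \[
    \Pr[X_{p'} + Y \in \mathcal{E}] = \E\Big[ \mathbf{1}_{X_{p'} \in \mathcal{E}} \cdot \frac{1}{l}\sum_{i=1}^l h(X^i) \Big] \geq (1-o(1))\lambda I_p.
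  \]
  By~\eqref{eq_tail} and $I_q \geq e^{-K}$, the event $\|\widehat{\Pi} Y\| > 2K^2\sqrt{q}$ is negligible.
  So $Y$ has a value $z_3$ with $\Pi z_3 = c_2$ and $\|\widehat{\Pi} z_3\| = O(K^{-15}\sqrt{p})$ such that $\Pr[X_{p'} + z_3 \in \mathcal{E}] \geq (1-o(1))\lambda I_p$.

  Let $z \coloneqq z_1 + z_2 + z_3$ and $x' \coloneqq x + z$.
  The claimed probability bound follows from $I_{p'} \leq (1+o(1)) I_p$.
  Finally, $\Pi z = c$ and $\nu\tp z \geq \nu\tp\hat{c} + (K^{-1} - O(K^{-12}))\sqrt{p} > \nu\tp\hat{c}$.
  Therefore $\sigma\tp z > \sigma\tp\hat{c} = \opt - \sigma\tp x$.
\end{proof}

\paragraph{Increasing the density.}
The new center is infeasible, which we now exploit.

\begin{lemma}
  \label{thm_increment}
  Let $(U,V)$ be reached after $j < T$ rounds and be $(\lambda,p_j)$-dense with $\lambda \geq e^{-K}$.
  If $\sigma|_U \notin V$, then the round for some row leads to a $(1.2\lambda,p_{j+1})$-dense pair.
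\end{lemma}

\begin{proof}
  Let $p = p_{j+1}$ and let $x'$ be given by Lemma~\ref{thm_center}.
  Call $z \in \Z^U$ \emph{good} if $x' + z \in A$ and $\Pi z = 0$.
  The point $x'$ is binary and better than optimal, so it violates the inequality of some row $a$.
  Every good $z$ thus has $a\tp z < 0$, and hence $(a')\tp z < 0$.

  We claim that $\mu \coloneqq \Pr[X_p \in E_a \cup -E_a] \geq 0.41 I_p$.
  In case (a) of Lemma~\ref{thm_rounding} we have $\mu = \Pr[\Pi X_p = 0] \geq (1-o(1))I_p$.
  In case (b), Fourier inversion gives
  \[
    \E\big[ \cos(2\pi\omega (a')\tp X_p) \, \mathbf{1}_{\Pi X_p = 0} \big] \leq \int e^{-p\psi(\omega a' + v)} \, dv \leq e^{-p\Phi/16} = o(I_p).
  \]
  If $\Pi z = 0$ and $z \notin E_a \cup -E_a$, the cosine is at least $0.7$.
  So $0.7((1-o(1))I_p - \mu) - \mu \leq o(I_p)$, which proves the claim.
  Lemma~\ref{thm_base} now yields $\Pr[X_p \in E_a] \geq 0.2 I_p$.
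  Since $\Pr[\|X_p\|_1 > n] \leq e^{2np - n} = o(I_p)$, the set $E' \coloneqq \{ z \in E_a : \|z\|_1 \leq n \}$ has probability at least $0.19 I_p$.

  Let $(U',V')$ be the result of the round for $a$.
  Put $z,\tilde{z} \in \Z^U$ in the same \emph{class} if they agree on $U \setminus U'$ and $(z - \tilde{z})|_{U'} \perp V'$.
  In this case $\Pi z = \Pi\tilde{z}$, $g\tp z = g\tp\tilde{z}$ and $z|_H = \tilde{z}|_H$.
  If both have $\ell_1$-norm at most $n$, it follows that $|(a')\tp(z - \tilde{z})|$ is $0$ in case (a) and at most $2n/(32n) = 1/16$ in case (b).
  Hence no class meets $E'$ and also contains a good vector.
  The classes that contain good vectors therefore have total probability at most $0.81 I_p$.

  The good vectors have probability at least $(1-o(1))\lambda I_p$.
  By~\eqref{eq_tail} for $(U',V')$, this remains true if we drop those whose restriction to $U'$ has a projection onto $\widehat{V'}$ longer than $2K^2\sqrt{p}$.
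  So in some class the remaining good vectors have conditional probability at least $(1-o(1))\lambda/0.81 \geq 1.2\lambda$.
  Adding their common part on $U \setminus U'$ to $x'$ gives the required center.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_faces}]
  By Lemma~\ref{thm_base} and~\eqref{eq_tail}, the initial pair is $(2^{-\kappa-1},p_0)$-dense, with $x = y$ and $c = 0$.
  Since $1.2^T \cdot 2^{-\kappa-1} > 1$, Lemma~\ref{thm_increment} cannot be applied $T$ times in a row.
  Hence some reachable pair has $\sigma|_U \in V$.
  By Lemma~\ref{thm_reachable}, the subspaces $\{ \sigma' \in \R^n : \sigma'|_U \in V \}$ have dimension $o(n)$, and only $2^{o(n)}$ of them occur.
\end{proof}

\section{Bounding the Cut Rank}
\label{sec_lower}

\paragraph{Quadratic functions.}
For degree $2$ it suffices to know the sublevel sets.

\begin{proposition}
  \label{thm_quadratic}
  Let $f$ have degree at most $2$ and let $\kappa \geq L(f)$.
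  If each set $\{ x : f(x) \leq t \}$ is a union of at most $2^\kappa$ many $\kappa$-cells, then $\crk(f) = O(\kappa^{301})$.
\end{proposition}

\begin{proof}
  Choose $N = O(\kappa^{150})$ such that Theorem~\ref{thm_faces} applies in dimension $N$ with parameter $2\kappa+1$.
  Let $\beta \coloneqq \lfloor \kappa N \rfloor + 1$ and suppose that $\crk(f) > \beta N$.
  After setting some variables to zero, $f$ takes the form $x\tp Q y + f_1(x) + f_2(y)$ with $x,y \in \{0,1\}^{\beta N}$ and $Q$ nonsingular.

  We first make $f_2$ affine.
  Let $Q'$ be the symmetric matrix of its quadratic coefficients, and split $y$ into $N$ blocks of length $\beta$.
  For $j = 1,\dotsc,N$ choose distinct binary vectors $w_j$ and $w_j + z_j$ supported on block $j$ such that $z_i\tp Q' z_j = 0$ for all $i < j$.
  They exist by the pigeonhole principle, because $(z_i\tp Q' w)_{i<j}$ takes at most $(2\|f\|_1+1)^N < 2^\beta$ values as $w$ ranges over block $j$.
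  Substituting $y = \sum_j (w_j + \xi_j z_j)$ with $\xi \in \{0,1\}^N$ turns $f$ into $\sigma(x)\tp\xi + f_3(x)$ and preserves the hypothesis on sublevel sets.
  Here $\sigma(x)$ is integral with $\|\sigma(x)\|_\infty \leq 2^\kappa$.
  The affine map $\sigma$ has rank $N$, since the vectors $Qz_j$ are linearly independent.

  Some value $t$ is attained on at least a $2^{-\kappa}$ fraction of the pairs $(x,\xi)$.
  Hence there is a $\kappa$-cell $\{ (x,\xi) : B\xi \leq b - B'x \}$ on which $f \leq t$ and which contains a $2^{-2\kappa}$ fraction of all pairs as points with $f = t$.
  For at least a $2^{-2\kappa-1}$ fraction of all $x$, the program
  \[
    \max \{ \sigma(x)\tp\xi : B\xi \leq b - B'x,~ \xi \in \{0,1\}^N \}
  \]
  thus has at least $2^{N-2\kappa-1}$ optimal solutions.
  By Theorem~\ref{thm_faces}, these $x$ lie in at most $2^{N/4}$ affine subspaces of codimension at least $3N/4$.
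  Together these contain at most a $2^{-N/2}$ fraction of all binary vectors, a contradiction.
\end{proof}

\paragraph{Higher degrees.}
We call $f$ \emph{$\kappa$-simple} if $\{0,1\}^n$ is covered by at most $2^\kappa$ many $\kappa$-cells on each of which $f$ is constant.
This property is preserved by fixing variables.
Intersecting cells shows that the difference of two $\kappa$-simple functions is $2\kappa$-simple if $\kappa \geq 1$.

\begin{theorem}
  \label{thm_simple}
  For every $d$ there is $\gamma_d$ such that every $\kappa$-simple $f$ of degree at most $d$ with $L(f) \leq \kappa$ satisfies $\crk(f) \leq \kappa^{\gamma_d}$.
\end{theorem}

\begin{proof}
  For $d \leq 2$ this follows from Proposition~\ref{thm_quadratic}, so let $d \geq 3$.
  For nonempty $W \subseteq [n]$ let $f_W$ be the difference of the two functions obtained by setting all variables in $W$ to $1$ and to $0$, respectively.
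  It is $2\kappa$-simple, has degree at most $d-1$, and satisfies $\|f_W\|_1 \leq \|f\|_1$.
  By induction,
  \[
    \crk(f_W) \leq r \coloneqq (2\kappa)^{\gamma_{d-1}}.
  \]
  The coefficient of $f_W$ at a $(d-1)$-set $S$ disjoint from $W$ is $\sum_{w \in W} c_{S \cup \{w\}}$.

  Let $h$ be the part of $f$ of degree exactly $d$.
  Choose $I$ together with $\crk(h)$ linearly independent columns of $M_I(h)$.
  A random split shows that there is a partition $[n] \setminus I = J_1 \cup J_2$ such that at least a $2^{-d}$ fraction of these columns have exactly one element in $J_1$.
  For $w \in J_1$ let $A_w$ be the matrix with rows $u \in I$, columns the $(d-2)$-sets $S \subseteq J_2$, and entries $c_{S \cup \{u,w\}}$.
  The columns of all $A_w$ together span a space of dimension at least $2^{-d}\crk(h)$.
  We bound this dimension from above.

  Let $A$ be a linear combination of the $A_w$ of maximum rank $r_0$.
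  A minor of order $r_0$ is a polynomial of degree at most $r_0$ in the multipliers, so we may take the multipliers from $\{0,1,\dotsc,r_0\}$.
  Each sum $\sum_{w \in W} A_w$ is a submatrix of $M_I(f_W)$ and has rank at most $r$.
  Binary expansion of the multipliers yields $r_0 \leq r\lceil \log_2(r_0+1) \rceil$, and so $r_0 = O(r^2)$.

  As observed by Flanders~\cite{Flanders}, each $A_w$ maps the kernel of $A$ into the image of $A$, since otherwise $A + \varepsilon A_w$ would have larger rank for small $\varepsilon > 0$.
  Let $S_1,\dotsc,S_{r_0}$ index a column basis of $A$.
  Modulo the kernel of $A$, every unit vector is a combination of those indexed by the $S_i$.
  Hence each column of $A_w$ lies in the span of the image of $A$ and the columns $S_1,\dotsc,S_{r_0}$ of $A_w$.
  For fixed $i$, the columns $S_i$ of all matrices $A_w$ form a submatrix of $M_I(f_{\{v\}})$, where $v$ is any element of $S_i$.
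  They thus span a space of dimension at most $r$.
  We conclude that $2^{-d}\crk(h) \leq r_0 + r_0 r = O(r^3)$.

  By Proposition~\ref{thm_forms}, $h$ is a function of $\kappa^{O(1)}$ integer linear forms with coefficients of $\kappa^{O(1)}$ bits.
  Fixing the values of these forms shows that $h$ is $\kappa^{O(1)}$-simple.
  The same then holds for $f - h$, which has degree at most $d-1$.
  Induction and $\crk(f) \leq \crk(h) + \crk(f-h)$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}(i)]
  Adding the equation $\varphi(x,y) = t$ to a formulation describes the set $\{ x : f(x) = t \}$, and $f$ has at most $2^L$ values.
  By Proposition~\ref{thm_cells}, $f$ is $(k + \log_2 m + L)^{O(1)}$-simple, so Theorem~\ref{thm_simple} applies.
  Adding $\varphi(x,y) \leq t$ to a weak formulation describes $\{ x : f(x) \leq t \}$.
  For $d = 2$ we can therefore combine Propositions~\ref{thm_cells} and~\ref{thm_quadratic}.
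\end{proof}

\section{Application to Low Autocorrelation Binary Sequences}
\label{sec_labs}

The test case in~\cite{Walter} is the energy of the Bernasconi model,
\[
  f^{\mathrm{bern}}_N(x) \coloneqq \sum_{t=1}^{N-1} \Big( \sum_{j=1}^{N-t} (2x_j - 1)(2x_{j+t} - 1) \Big)^2 .
\]
It has $\Theta(N^3)$ monomials, and Walter gives a formulation with $O(N^2)$ auxiliary variables and constraints.
Since $L(f^{\mathrm{bern}}_N) = O(\log N)$, its linearization complexity is only $O(\log N)$.
No formulation of reasonable size comes close to this value.

\begin{corollary}
  There is $\varepsilon > 0$ such that, for all large $N$, every formulation of $f^{\mathrm{bern}}_N$ with at most $2^{N^\varepsilon}$ inequalities has at least $N^\varepsilon$ auxiliary variables.
\end{corollary}

\begin{proof}
  The degree is $4$.
  For $u_1 < u_2 < u_3 < u_4$, the coefficient of $x_{u_1}x_{u_2}x_{u_3}x_{u_4}$ is positive if $u_1 + u_4 = u_2 + u_3$, and zero otherwise.
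  Let $r \coloneqq \lfloor N/4 \rfloor$, $I \coloneqq [r]$ and $S_j \coloneqq \{r+j, 2r+1, 3r+1\}$ for $j \in [r]$.
  The entry of $M_I(f^{\mathrm{bern}}_N)$ in row $u$ and column $S_j$ is nonzero exactly if $u = j$.
  Hence the cut rank is at least $r$, and Theorem~\ref{thm_main} applies.
\end{proof}

\section{Open Problems}
\label{sec_open}

Theorem~\ref{thm_main} identifies the polynomials of fixed degree that have small formulations, but it leaves several finer questions open.

\paragraph{Exponents.}
Our exponents are large, and we made no attempt to optimize them.
Is $k \geq \crk(f) / (L + \log m)^{O(1)}$ true for quadratic $f$ of large cut rank?
This would make Glover's formulation nearly optimal whenever the cut rank is of order $n$.

\paragraph{Weak formulations.}
The proof of Theorem~\ref{thm_simple} takes differences of functions, which weak formulations do not allow.
We do not know whether Theorem~\ref{thm_main}(i) holds for weak formulations in degree $3$ and higher.

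\paragraph{Growing degree.}
Some dependence on $d$ is necessary.
The function that returns the one of $N$ bits selected by $\log_2 N$ address bits has cut rank at least $N$ and $L = O(\log N)$.
Yet it has a formulation with one auxiliary variable and $2N$ inequalities.
Does every $f$ have a decision tree of depth $(k + \log m + L + d)^{O(1)}$ at whose leaves the cut rank obeys the same bound?

\paragraph{Strength.}
Our construction makes no claim about the quality of the LP relaxation.
It would be interesting to know whether the linear forms from Proposition~\ref{thm_forms} are also useful for branching or for deriving cutting planes.

\end{document}
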